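# The Limits of Smoothing in Random Features: Learning, Saturation and Fixed Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a two-layer network can learn when its units are smoothed ReLUs, its directions are uniform on the sphere in $\mathbb R^q$, its biases are random and only its outer layer is trained. Bresler and Nagaraj showed that $\mathrm{subpoly}(1/\epsilon)$ such units learn low degree polynomials. For activations that differ from the ReLU only on $[-w,w]$, we prove the following.

1. $N$ units learn every polynomial of bounded degree on the unit ball to error $\exp(-cwN^{1/q})$, with outer weights of bounded $\ell^1$ norm. Hence $O(\log^q(1/\epsilon))$ units suffice.
2. If $w<1$, no smoothing gives error below $\exp(-CwN^{1/q})$ for *any* target that is not affine near the origin. This holds even with a different activation in each unit and unbounded outer weights. For degree $q$ polynomials in $d$ variables and small $w$, the optimal number of units is $\Theta(d^q\log^q(1/\epsilon))$.
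3. For nondecreasing $\psi$, some single activation attains error $\exp(-\psi(N^{1/q}))$ at all large widths if and only if $\int_1^\infty\psi(t)t^{-2}dt<\infty$. The optimal rate therefore requires an activation that changes with the accuracy.

## 1. Introduction

Freezing a random first layer turns the training of a neural network into least squares regression. Bresler and Nagaraj (2020) found that smoothing the corner of the ReLU makes this model much more accurate. We ask three questions about their idea: how many units it needs, whether some targets are easier than others, and whether one activation can serve at every accuracy.

**Learning Low Degree Polynomials.** The guarantees of Andoni et al. (2014) and Yehudai and Shamir (2019) for degree $q$ polynomials in $d$ variables use $\mathrm{poly}(1/\epsilon)$ units. Bresler and Nagaraj reduce this to $C(a,q)d^{2q}\epsilon^{-1/(a+1)}$ for every $a$. They point out that deep ReLU networks *represent* these polynomials with $d^q\,\mathrm{polylog}(1/\epsilon)$ units (Yarotsky, 2017), though without a training guarantee. For general features, Bach (2017) bounds the width by an effective dimension times its logarithm under an optimized sampling law. Ming and Yu (2025) prove exponential convergence of trigonometric features in one dimension.

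We show that the activations and the sampling law of Bresler and Nagaraj already give polylogarithmic width, once the order of smoothing grows like $\log(1/\epsilon)$. There is no logarithmic oversampling, and the outer weights stay small.

**Saturation.** Lower bounds for random features usually concern high dimension or the hardest target in a class (Yehudai and Shamir, 2019; Ghorbani et al., 2021; Wu and Long, 2022). They do not constrain a fixed polynomial in a fixed dimension as $\epsilon\to0$. That requires a saturation theorem, which limits the accuracy for every individual target. The closest results are for powers of the ReLU, on the sphere (Mao and Xu, 2025) and on bounded domains (Liu et al., 2026). There the activation has finite smoothness and the rates are polynomial.

We prove saturation on the exponential scale, uniformly over all smoothings. The exponent matches our upper bound in both $N$ and $w$. We know of no earlier lower bound of this kind.

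**Fixed Activations.** A compactly supported function cannot have an exponentially decaying Fourier transform, and Ingham (1934) describes the possible decay by an integral test. We show that the same test describes the learning rates available to a single smoothed ReLU. With $L=\log(1/\epsilon)$, one activation can work with $(L\log^{1.01}L)^q$ units, but none can work with $O((L\log L)^q)$.

### 1.1 The Isolation Mechanism

Call a unit *isolated* if it is far from the span of all the others. If two independent networks approximate the same target, their difference is small, so isolated units have small coefficients. If every unit that bends near the origin is isolated, the target must be almost affine there.

Deducing saturation from a stability estimate is classical (see Schaback and Wendland, 2002), and distances to spans are a standard tool for random matrices (Rudelson and Vershynin, 2008). The difficulty here is to isolate *all* of these units, since a few well placed ones could represent a polynomial. A direct small ball estimate loses a factor $\log N$ in the exponent, which would destroy both the sharp order and the integral test.

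**Overview of Proof Strategy.**

1. We mollify and differentiate the network, and embed its units in an ensemble that is invariant under rigid motions.
2. A dimension count shows that a constant fraction of all possible units are far from any given subspace of dimension $O(N)$.
3. A count of singular values concentrates, as in Guntuboyina and Leeb (2009). So one fixed, polynomially small cube of parameters contains a far unit with overwhelming probability.
4. On so small a cube, a Remez inequality for smooth functions (compare Yomdin, 2014) needs a degree smaller by a factor $\log N$. This cancels the loss.
5. Rigid motions carry the estimate to every unit that bends near the origin.

### 1.2 Preliminaries and Notation

Let $B$ be the closed unit ball of $\mathbb R^q$, and let $0<w\le1$. A *filter* is a symmetric probability measure $\lambda$ on $[-w,w]$. Its *smoothed ReLU* $\sigma=\mathsf{ReLU}*\lambda$ equals the ReLU outside $[-w,w]$. We write $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$ for profiles $g$, and $\Lambda$ for the Fourier transform of $\lambda$. Put
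$$I_\lambda(R)=\int_R^{2R}\frac{\log(1/|\Lambda(\xi)|)}{\xi^2}\,d\xi .$$

The activation $\mathsf{SReLU}_k$ of Bresler and Nagaraj has filter proportional to $\cos(\alpha_0t)u_k(t)$. Here $u_k$ is the $2k$-fold convolution of the uniform density on $[-\frac w{2k},\frac w{2k}]$, and $0<\alpha_0\le\frac\pi{2w}$.

A function $g\in C^k(\mathbb R)$ is *$(k,M)$-regular* if $M\ge k\ge1$ and $\|g^{(i)}\|_\infty\le M^i$ for $1\le i\le k$. For $\theta=(y,T)\in\mathbb R^{q-1}\times\mathbb R$, set
$$\omega(y)=\frac{(1,y)}{\sqrt{1+\|y\|^2}},\qquad \ell_\theta(x)=\langle\omega(y),x\rangle-T .$$
Positive constants $c,C$ may change from line to line. They never depend on $N$, $k$, $d$ or the filters.

### 1.3 Random Features Model and Training

Let $\mu$ be a probability law with a continuous, strictly positive density on $\mathbb R$. Bresler and Nagaraj take $\mu(dt)\propto dt/(1+t^{2l})$. Fix smoothed ReLUs $\sigma_1,\dots,\sigma_N$, draw $(\omega_j,T_j)$ i.i.d. from $\mathsf{Unif}(\mathbb S^{q-1})\times\mu$, and set
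$$f_N(x;\mathbf v)=\sum_{j=1}^Nv_j\,\sigma_j(\langle\omega_j,x\rangle-T_j).\tag{1}$$
Only $\mathbf v$ is trained. The squared loss is convex in $\mathbf v$, so gradient descent approaches its infimum, and we study that infimum.

### 1.4 Organization

Section 2 proves the upper bound. Section 3 states the lower bounds and their consequences. Appendix A collects facts about filters, and Appendix B proves the main technical result, Theorem 4. Appendices C and D contain the remaining proofs.

## 2. Learning with Polylogarithmically Many Units

The upper bound comes first because it explains the scale $N^{1/q}$: this is the highest frequency that $N$ random points resolve in the $q$-dimensional space of parameters. Write $\|f\|_\infty=\sup_B|f|$.

**Theorem 1.** *There are $c=c(q,\mu)$ and $C=C(p,q,\mu)$ with the following property. Suppose $k=\lfloor cwN^{1/q}\rfloor\ge1$ and every unit is $\mathsf{SReLU}_k$. With probability at least $1-\delta-2e^{-cN}$, each polynomial $f$ of degree at most $p$ admits $\mathbf v$ such that*
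$$\|f-f_N(\cdot;\mathbf v)\|_\infty\le\frac{C\|f\|_\infty}{\sqrt\delta}\,e^{-k},\qquad \|\mathbf v\|_2^2\le\frac{C\|f\|_\infty^2}{\delta N}.$$

Steps 1 to 4 of the proof apply to any $(k,M)$-regular smoothed ReLU $\sigma$.

**Step 1: Integral representation.** Let $P$ be a univariate polynomial of degree at most $p$. Convolution with $\lambda$ is unitriangular in the monomial basis, with bounded entries. So $P=\lambda*P_1$ for a polynomial $P_1$ of comparable size.

For $|t|\le2$ we can write $P_1(t)=\int_{-3}^2b(T)\,\mathsf{ReLU}(t-T)\,dT$. Indeed, taking $b=P_1''$ on $[-2,2]$ gives $P_1$ up to an affine function, and a suitable affine $b$ on $[-3,-2]$ supplies that function. Convolving with $\lambda$ gives $P(t)=\int b(T)\sigma(t-T)\,dT$ for $|t|\le1$.

The powers $\langle\omega(y),x\rangle^i$ with $i\le p$ and $y\in[-1,1]^{q-1}$ span the polynomials of degree at most $p$. So do their integrals against bounded functions of $y$. Therefore
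$$f(x)=\int_{[-3,3]^q}a(\theta)\,\sigma(\ell_\theta(x))\,d\theta\quad(x\in B),\qquad \sup|a|\le C\|f\|_\infty .\tag{2}$$

**Step 2: Replacing units by trigonometric polynomials.** The next lemma is proved in Appendix A.

**Lemma 2.** *(a) $\mathsf{SReLU}_k$ is $(k,4k/w)$-regular. (b) Let $g$ be $(k,M)$-regular and $x\in B$. For $1\le i\le k$, the $i$-th derivative of $\theta\mapsto g(\ell_\theta(x))$ along any unit vector is at most $(CM)^i$ in absolute value.*

Convolve the indicator of $[-3.5,3.5]$ with $k+1$ uniform densities of half-width $1/(4k+4)$. The result is $(k,8k)$-regular. Its $q$-fold tensor power $\beta$ takes values in $[0,1]$, equals $1$ on $[-3,3]^q$, and is supported inside $(-4,4)^q$.

View $\mathbb T=[-4,4)^q$ as a torus and put $H_x(\theta)=\beta(\theta)\sigma(\ell_\theta(x))$. By the Leibniz rule, $|\partial_i^kH_x|\le(CM)^k$ in each coordinate.

The Jackson–Favard theorem approximates a $2\pi$-periodic $h$ in degree $n$ to within $\frac\pi2n^{-k}\sup|h^{(k)}|$. The de la Vallée Poussin operator has norm at most $3$, fixes degree $n$ and has range in degree $2n$ (DeVore and Lorentz, 1993). Applying it in each variable gives a trigonometric polynomial $P_x$, of degree at most $2n$ in each variable, with
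$$\sup_{\mathbb T}|H_x-P_x|\le(CM/n)^k.\tag{3}$$

**Step 3: Quadrature at the random parameters.** Write $(\omega_j,T_j)=(\omega(y_j),T_j)$ and $\theta_j=(y_j,T_j)$ whenever this is possible with $\theta_j\in\mathbb T$. All other units receive weight zero and are omitted from sums. On $\mathbb T$, the density of $\theta_j$ is bounded above and below.

**Lemma 3.** *For $N\ge C$ there are an event $\mathcal E$ of probability at least $1-2e^{-cN}$ and a random variable $Z\ge1$ with $\mathbb E[Z^2\mathbf 1_{\mathcal E}]\le C$ such that, on $\mathcal E$,*
$$\|P\|_{L^1(\mathbb T)}\le Z\Big(\frac1N\sum_jP(\theta_j)^2\Big)^{1/2}$$
*for every real trigonometric polynomial $P$ of degree at most $cN^{1/q}$ in each variable.*

The proof is in Appendix C. It avoids the logarithm caused by the largest hole in the sample by interpolating at a locally chosen scale. Krieg and Sonnleitner (2024) use this idea for Sobolev spaces.

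By duality, on $\mathcal E$ there is $\mathbf u$ with $\sum_ju_jP(\theta_j)=\int aP$ for all such $P$, and $\|\mathbf u\|_2\le Z\sup|a|/\sqrt N$.

**Step 4: Error estimate.** Take $v_j=\beta(\theta_j)u_j$, and let $2n$ be as large as Lemma 3 allows. By (2),
$$f(x)-f_N(x;\mathbf v)=\int a\,(H_x-P_x)-\sum_ju_j(H_x-P_x)(\theta_j).$$
Now use (3) and $\|\mathbf u\|_1\le\sqrt N\|\mathbf u\|_2$. On $\mathcal E$, with $C_*=C_*(q,\mu)$,
$$\|f-f_N(\cdot;\mathbf v)\|_\infty\le CZ\|f\|_\infty\Big(\frac{C_*M}{N^{1/q}}\Big)^k,\qquad\|\mathbf v\|_2^2\le\frac{CZ^2\|f\|_\infty^2}N.\tag{4}$$

**Step 5: Choosing the order of smoothing.** For $\mathsf{SReLU}_k$ we have $M=4k/w$. The ratio in (4) is then at most $1/e$ when $k\le wN^{1/q}/(4eC_*)$. Markov's inequality for $Z^2\mathbf 1_{\mathcal E}$ completes the proof. ∎

## 3. Lower Bounds via the Isolation Mechanism

The basic estimate depends on the filters only through their Fourier transforms at frequencies of order $N^{1/q}$. It also lets us add to the network any function annihilated by a given derivative, which we will need in $d$ variables.

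**Theorem 4.** *Let $B_0\subseteq B$ be a ball with center $x_0$ and radius at least $w+\kappa$, where $\kappa>0$. Let $D=\partial^\alpha$ with $|\alpha|\ge2$. Let $f\in L^2(B_0)$ be such that $x_0$ lies in the support of the distribution $Df$. There is $C_0=C_0(q,\mu,\kappa)$ such that the following holds for all $N$ above a threshold that does not depend on the filters $\lambda_1,\dots,\lambda_N$. Put*
$$R=C_0\lceil N^{1/q}\rceil,\qquad A=R\Big(\max_jI_{\lambda_j}(R)+\frac1{\log^2N}\Big).$$
*With probability at least $1-1/N$, every $\mathbf v\in\mathbb R^N$ and every $h\in L^2(B_0)$ with $Dh=0$ satisfy*
$$\|f-f_N(\cdot;\mathbf v)-h\|_{L^2(B_0)}\ge e^{-400qA}.$$

We combine this with a classical bound, recalled in Appendix A. Every filter satisfies
$$\int_0^\infty\frac{\log(1/|\Lambda(\xi)|)}{\xi^2}\,d\xi\le\frac{\pi w}2.\tag{5}$$

**Theorem 5.** *Let $w\le1-\kappa$ with $\kappa>0$, and suppose $f\in L^2(B)$ is not affine on any neighborhood of the origin. There is $C=C(q,\mu,\kappa)$ such that, for all large $N$ and all smoothed ReLUs $\sigma_1,\dots,\sigma_N$, with probability at least $1-1/N$,*
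$$\inf_{\mathbf v\in\mathbb R^N}\|f-f_N(\cdot;\mathbf v)\|_{L^2(B)}\ge\exp(-CwN^{1/q}).$$

*Proof.* The origin lies in the support of some second derivative of $f$. Apply Theorem 4. By (5), $A\le2wR$ for large $N$. ∎

So the optimal width for any polynomial of degree at least two is $\Theta\big((w^{-1}\log\frac1\epsilon)^q\big)$. Theorem 5 covers the mixtures of activations used by Bresler and Nagaraj, including their suggested value $w=1/2$.

A filter chosen for one width may spend a constant share of the budget (5) on a single octave of frequencies. A fixed filter must divide that budget among all octaves.

**Theorem 6.** *Let $w<1$, let $f$ be a polynomial of degree at least two, and let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing. Suppose all units at all widths use one smoothed ReLU $\sigma$.*

1. *If $\int_1^\infty\psi(t)t^{-2}dt<\infty$, there is $\sigma$, independent of $f$, such that $\inf_{\mathbf v}\|f-f_N\|_\infty\le e^{-\psi(N^{1/q})}$ with probability tending to one.*
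2. *Otherwise, for every $\sigma$ there are infinitely many $N$ such that $\inf_{\mathbf v}\|f-f_N\|_{L^2(B)}>e^{-\psi(N^{1/q})}$ with probability at least $1-1/N$.*

We now turn to the learning problem of Bresler and Nagaraj on $[0,1]^d$, with $d\ge q\ge2$. The target is $f=\sum_VJ_Vp_V$, where $p_V$ runs over the $m=\binom{d+q}q$ monomials of degree at most $q$. Each monomial is assigned a set of $q$ coordinates containing its variables, and a block of $N/m$ units $\sigma_j(\langle\omega_j,x\rangle/\sqrt q-T_j)$. Within a block, $\omega_j$ is uniform on the unit sphere of those coordinates and $T_j\sim\mu$. All draws are independent.

**Theorem 7.** *Let $\epsilon,\delta\in(0,1)$ and $R_c>0$.*

1. *Suppose*
$$N\ge C(q,\mu)\,m\Big[w^{-q}\log^q\Big(2+\frac{\|J\|_1}{\epsilon\delta}\Big)+\log\frac m\delta+\frac{\|J\|_2^2}{\delta R_c^2}\Big]$$
*and all units are $\mathsf{SReLU}_k$ with $k=\lfloor cw(N/m)^{1/q}\rfloor$. With probability at least $1-\delta$, some $\mathbf v$ with $\|\mathbf v\|_2\le R_c$ has squared error at most $\epsilon$ at every point of $[0,1]^d$.*
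2. *Let $w\le\frac1{2\sqrt q}-\kappa$ with $\kappa>0$, and let $\epsilon\le\epsilon_0(q,\mu,\kappa,w)$. There is a monomial target such that, if*
$$N\le c(q,\mu,\kappa)\,m\,w^{-q}\log^q(1/\epsilon),$$
*then for any smoothed ReLUs, with probability at least $0.99$, every $\mathbf v\in\mathbb R^N$ has mean squared error above $\epsilon$ under the uniform measure.*
3. *Let $w>\frac1{2\sqrt q}$. There is a smoothed ReLU for which $N\ge C(q,\mu,w)\,m\log(m/\delta)$ units represent every target exactly, with probability at least $1-\delta$.*

Theorems 6 and 7 are proved in Appendix D. For fixed $w<1/(2\sqrt q)$, $\delta$ and $R_c$, with $\|J\|_1\le1$ and small $\epsilon\le1/d$, the optimal width is $\Theta(d^q\log^q(1/\epsilon))$. Part 3 shows that this threshold on $w$ cannot be raised.

**Remark.** The lower bounds concern this sampling law, whose directions are independent and of fixed length. On the cube with $w\ge1/(2\sqrt q)$, part 1 still applies, but we do not claim that it is sharp for the particular activations $\mathsf{SReLU}_k$.

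## Appendix A. Smoothed ReLU Functions and Their Fourier Transforms

**Proof of Lemma 2.** (a) The density $u_k$ has variance $w^2/(6k)$, so $\int\cos(\alpha_0t)u_k(t)\,dt\ge1-\pi^2/48>1/2$. Differentiating distinct convolution factors gives $\|u_k^{(i)}\|_1\le(2k/w)^i$ for $i\le k$. By the Leibniz rule,
$$\|\sigma^{(i)}\|_\infty\le\|\lambda^{(i-1)}\|_1\le2(2k/w+\alpha_0)^{i-1}\le(4k/w)^i.$$

(b) For a unit vector $e$, the function $\Delta(s)=\ell_{\theta+se}(x)-\ell_\theta(x)$ is holomorphic on $|s|\le1/4$, where $|\Delta(s)|\le C|s|$. The derivative in question equals the $i$-th derivative at zero of
$$\sum_{l=1}^ig^{(l)}(\ell_\theta(x))\,\Delta(s)^l/l!\,.$$
This sum is bounded by $e^{CM|s|}$. Cauchy's estimate on the circle $|s|=i/(4M)$ gives the bound $i!\,(4M/i)^ie^{Ci}\le(CM)^i$. ∎

**Proof of (5).** The entire function $F(z)=\int e^{iz(t+w)}\lambda(dt)$ is bounded by $1$ in the upper half-plane, and $|F|=|\Lambda|$ on $\mathbb R$. Jensen's inequality gives $F(is)\ge e^{-sw}$ for $s>0$. The Poisson inequality for bounded holomorphic functions (Koosis, 1988) yields
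$$-sw\le\log F(is)\le\frac1\pi\int_{\mathbb R}\frac{s\log|\Lambda(\xi)|}{\xi^2+s^2}\,d\xi.$$
Divide by $s$, let $s\downarrow0$, and use that $\Lambda$ is even. ∎

## Appendix B. Proof of Theorem 4: Isolating Every Central Unit

Fix $\gamma\le\kappa/(10q)$ with $1/\gamma$ an integer, and let $r=|\alpha|$. Let $B_1$ be the ball about $x_0$ of radius $w+\kappa-\gamma$. We append an independent copy of the network, so there are $2N$ units, with $\sigma_{N+j}=\sigma_j$. Throughout, $N$ is large. Since $A\ge R/\log^2N$, any fixed power of $N$ is at most $e^A$.

**Step 1: Mollification and an invariant ensemble.** Let $\chi^0$ be a smooth radial probability density supported in $B$, with nonnegative Fourier transform. Set $\chi=\int_0^12s^{1-q}\chi^0(\cdot/s)\,ds$. This is a radial probability density on $B$ with $\|\nabla\chi\|_1\le2\|\nabla\chi^0\|_1$. The transform of $\chi^0$ is at least $\cos1>1/2$ on $B$, so
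$$\hat\chi(\xi)\ge\tfrac12\min(1,\|\xi\|^{-2}).$$

Put $k=\lceil65qA/\log N\rceil$. Let $\chi_k$ be the density of $\gamma$ times the average of $k+r$ independent samples from $\chi$, and let $\bar\chi_k$ be its one-dimensional marginal. With $M=Ck$ for a large constant $C$, define
$$Sh=M^{-r}D(\chi_k*h),\qquad g_j=M^{-r}(\sigma_j*\bar\chi_k)^{(r)}.$$
Differentiating distinct convolution factors gives the following facts.

- $S$ maps $L^2(B_0)$ to $L^2(B_1)$ with norm at most $1$, and it annihilates the kernel of $D$.
- $S$ maps the $j$-th unit to $\omega_j^\alpha G_j$, where $G_j(x)=g_j(\langle\omega_j,x\rangle-T_j)$.
- $g_j$ is $(k,M)$-regular, bounded by $1$, even or odd, and supported in $[-w-\gamma,w+\gamma]$.

By Markov's inequality, $|\Lambda_j|\ge e^{-8A}$ on at least half of $[R,2R]$. Since $R/k\le\log^3N$, the transform of $\bar\chi_k$ is at least $(2\log^6N)^{-k-r}\ge e^{-A}$ on that interval. Hence
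$$|\hat g_j|\ge e^{-10A}\quad\text{on at least half of }[R,2R].\tag{6}$$

Choose $\varphi\in C_c^\infty(B(x_0,\gamma))$ with $\int fD\varphi\ne0$. As $k\to\infty$, $\chi_k*D\varphi\to D\varphi$ uniformly. Testing $Sf$ against $\varphi$ gives
$$\|Sf\|_{L^2(B(x_0,\gamma))}\ge c(f)M^{-r}\ge e^{-A}.\tag{7}$$

Next we make the biases stationary. On the event $|T_j|\le2$, the variable $T_j\bmod s_0$ has a subprobability density $\rho$ on $[0,s_0)$. The values of $s_0\rho$ are Riemann sums for $\mu([-2,2])<1$. So we can fix $s_0=s_0(\mu)$ with $\rho\le1/s_0$.

Let $U_j=T_j\bmod s_0$ when $|T_j|\le2$. Otherwise draw $U_j$ from the density proportional to $1/s_0-\rho$. Then $U_j$ is uniform and independent of $\omega_j$. Define
$$W_j=\operatorname{span}\{g_i(\langle\omega_i,\cdot\rangle-t):\ i\ne j,\ t\in U_i+s_0\mathbb Z\}.$$
This space is independent of $(\omega_j,T_j)$, and its law is invariant under rigid motions. Restricted to $B$, it contains every $G_i$ with $i\neq j$, because $G_i$ vanishes on $B$ when $|T_i|>2$. Each index $i$ contributes at most $K_0=4/s_0+1$ dimensions on $B$.

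Take $n=C_1\lceil N^{1/q}\rceil$, where $C_1$ is an integer with $C_1^q\ge16(2K_0+1)$, and set $R=\pi n/\gamma^2$. This specifies $C_0$.

**Step 2: A dimension count.** Let $b=w+3\gamma$, and put
$$\Theta=[-\gamma,\gamma)^q,\qquad\Omega=[-b,0]\times[-\gamma,\gamma]^{q-1}\subset B.$$
Fix $j$ and write $\phi_\theta=g_j(\ell_\theta(\cdot))$. Until Step 5, distances are taken in $L^2(\Omega)$. The following consequence of (6) is proved in Appendix C.

**Lemma 8.** *If $W\subset L^2(\Omega)$ is a subspace of dimension at most $n^q/16$, then $\operatorname{dist}(\phi_\theta,W)\ge\tau:=e^{-11A}$ on at least a quarter of $\Theta$.*

**Step 3: Concentration.** Let $W$ be the restriction of $W_j$ to $\Omega$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Draw auxiliary points $\theta_1',\dots,\theta_N'$ independently and uniformly from $\Theta$. Call $\theta'_i$ isolated if $\phi_{\theta_i'}$ has distance at least $\tau$ from the span of $W$ and the other auxiliary units. That span has dimension at most $(2K_0+1)N$, so by Lemma 8 each point is isolated with probability at least $1/4$.

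Cut $\Theta$ into $\lfloor N^{1/(4q)}\rfloor^q\le N^{1/4}$ equal cubes. Some deterministic cube $Q$ contains at least $N^{3/4}/4$ isolated points in expectation.

Let $\Phi:\mathbb R^N\to L^2(\Omega)$ have columns $\mathbf 1(\theta_i'\in Q)\,\Pi\phi_{\theta_i'}$. Let $X$ be the number of its singular values that are at least $\tau/\sqrt N$. If $\mathbf c$ is supported on the isolated points in $Q$, then
$$\|\Phi\mathbf c\|\ge\tau\|\mathbf c\|_\infty\ge\tau\|\mathbf c\|_2/\sqrt N.$$
Hence $\mathbb EX\ge N^{3/4}/4$.

Resampling one $\theta_i'$ or one $(\omega_i,U_i)$ changes $\Phi$ by an operator of rank at most $2K_0$. It therefore changes $X$ by at most $2K_0$. There are fewer than $3N$ such independent variables, so the bounded differences inequality gives $\mathbb P(X=0)\le e^{-c\sqrt N}$. When $X\ge1$, some column has norm at least $\tau/N$. Thus
$$\mathbb P\Big(\max_{\theta\in\bar Q}\operatorname{dist}(\phi_\theta,W)\ge e^{-12A}\Big)\ge1-e^{-c\sqrt N}.\tag{8}$$

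**Step 4: From one point to almost every point.** We use the following lemma, also proved in Appendix C.

**Lemma 9.** *Let $F$ be $C^k$ on a closed cube of side $s$ in $\mathbb R^q$, with all $k$-th derivatives along unit vectors bounded by $H$. If $|F|\le t$ on at least a fraction $\nu$ of the cube, then*
$$\sup|F|\le(2eq/\nu)^k\,t+H(\sqrt q\,s)^k/k!\,.$$

On the event in (8), choose a unit vector $u\perp W$ such that $F(\theta)=\langle u,\phi_\theta\rangle$ has $\max_{\bar Q}|F|\ge e^{-12A}$. Note that $|F(\theta)|\le\operatorname{dist}(\phi_\theta,W)$ for all $\theta$.

By Lemma 2(b) we may take $H=(Ck)^k$. The second term in Lemma 9 is then at most
$$\big(CN^{-1/(4q)}\big)^k\le N^{-k/(5q)}\le e^{-13A}.$$
Take $\nu=N^{-4}$ and $t=e^{-350qA}$. Since $k\log N\le66qA$, the first term is at most $N^{5k}t\le e^{-13A}$. The two terms add up to less than $e^{-12A}$. So $\operatorname{dist}(\phi_\theta,W)\le t$ on less than a fraction $N^{-4}$ of $Q$.

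By Fubini's theorem there is a deterministic $\theta_*=(y_*,T_*)\in\Theta$ with
$$\mathbb P\big(\operatorname{dist}(\phi_{\theta_*},W)\le t\big)\le2N^{-4}.\tag{9}$$

**Step 5: Rigid motions and the two copies.** Call unit $j$ *central* if $T:=T_j-\langle\omega_j,x_0\rangle$ satisfies $|T|\le w+2\gamma$. For every other unit, $G_j$ vanishes on $B(x_0,\gamma)$.

Condition on a central value of $(\omega_j,T_j)$. Negating both parameters changes $G_j$ by at most a sign, so assume $T\ge0$. Choose an orthogonal map $O$ with $O\omega(y_*)=\omega_j$, and set
$$\Psi(x)=x_0+Ox+(T-T_*)\omega_j.$$
Then $G_j\circ\Psi=\phi_{\theta_*}$. For $x\in\Omega$ we have $\|x-x_1\omega(y_*)\|\le2\sqrt q\gamma$ and $|x_1+T-T_*|\le w+4\gamma$. Hence $\Psi(\Omega)\subset B_1$.

Now combine (9), the invariance of $W_j$ and a union bound. With probability at least $1-4N^{-3}$, every central $G_j$ has distance more than $t$ in $L^2(B_1)$ from the span of the other $2N-1$ functions $G_i$.

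Let $\varepsilon=e^{-400qA}$, and suppose the conclusion of the theorem fails with probability above $1/N$. It then fails for both copies with probability above $N^{-2}>4N^{-3}$. So there is a realization in which both copies have error below $\varepsilon$ and all central units are separated as above.

Applying $S$ gives coefficients $c_j$ such that both $\sum_{j\le N}c_jG_j$ and $\sum_{j>N}c_jG_j$ lie within $\varepsilon$ of $Sf$ in $L^2(B_1)$. Subtracting, $|c_j|\le2\varepsilon/t$ for every central $j$. Consequently
$$\|Sf\|_{L^2(B(x_0,\gamma))}\le\varepsilon+2N\varepsilon/t<e^{-A},$$
which contradicts (7). ∎

## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 3

Rescale $\mathbb T$ to have side $1$. Call a cube $Q$ *$s$-good* if
$$\sup_Q|p|\le(8q)^s\max_{\theta_j\in Q}|p(\theta_j)|$$
for every algebraic polynomial $p$ of degree less than $s$.

The inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|p|\le(4q|Q|/|E|)^{\deg p}\sup_E|p|$ for measurable $E\subset Q$. So the set $\{|p|\ge(8q)^{-s}\sup_Q|p|\}$ fills at least half of $Q$. These are superlevel sets of $p^2$, and they form a class of VC dimension at most $(2s)^q$.

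For a class of VC dimension $\Delta$, a sample of size $n'\ge C\Delta$ meets every member of probability at least $c_0$, except with probability $e^{-cn'}$. Here $c,C$ depend only on $c_0$ (Blumer et al., 1989). Apply this conditionally on the number of points in $Q$, and control that number by a Chernoff bound. We get
$$\mathbb P(Q\text{ is not }s\text{-good})\le2e^{-cN|Q|}\qquad\text{if }N|Q|\ge Cs^q.\tag{10}$$

Let $K$ be a large constant. For each integer $1\le s\le N^{1/q}/K$, partition $\mathbb T$ into cubes of side
$$h_s=1/\lfloor N^{1/q}/(Ks)\rfloor\in[KsN^{-1/q},\,2KsN^{-1/q}].$$
For the largest $s$ there is just one cube. Let $\mathcal E$ be the event that this cube is $s$-good. On $\mathcal E$, let $s(\theta)$ be the least $s$ for which the level $s$ cube containing $\theta$ is $s$-good, and call that cube $Q(\theta)$. By (10), for $K$ large,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int(128q^2)^{s(\theta)}d\theta\Big]\le\sum_{s\ge1}2(128q^2)^se^{-cK(s-1)}\le C.\tag{11}$$

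Let $P$ have degree $n\le\eta N^{1/q}/K$ in each variable, where $\eta$ is a small constant. On a level $s$ cube $Q$, its Taylor polynomial of degree $s-1$ has error at most
$$e_Q=h_s^s\sum_{|\alpha|=s}\frac1{\alpha!}\sup_Q|\partial^\alpha P|.$$
If $Q$ is $s$-good, it follows that
$$\sup_Q|P|\le(8q)^s\Big(\max_{\theta_j\in Q}|P(\theta_j)|+2e_Q\Big).\tag{12}$$

Apply the inequality $\sup_I|F|\le|I|^{-1}\int_I|F|+\int_I|F'|$ in each variable. Together with Bernstein's inequality $\|\partial_iP\|_1\le2\pi n\|P\|_1$, it bounds the sum over level $s$ cubes:
$$\sum_Q|Q|\,e_Q\le(1+2\pi nh_s)^q\frac{(2\pi qnh_s)^s}{s!}\|P\|_1\le(C\eta)^s\|P\|_1.$$
Choose $\eta$ so that $2\sum_{s\ge1}(8qC\eta)^s\le1/2$. Use (12) with $Q=Q(\theta)$, integrate over $\theta$, and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}\tfrac12\|P\|_1&\le\int(8q)^{s(\theta)}\max_{\theta_j\in Q(\theta)}|P(\theta_j)|\,d\theta\\&\le\Big(\int(128q^2)^{s(\theta)}d\theta\Big)^{1/2}\Big(\sum_s2^{-s}h_s^q\sum_jP(\theta_j)^2\Big)^{1/2}.\end{aligned}$$
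Since $\sum_s2^{-s}h_s^q\le C/N$, the lemma follows from (11). ∎

### C.2 Proof of Lemma 8

Write $g=g_j$ and $x=(x_1,x')$, and let $a_y\in[1/2,1]$ be the first coordinate of $\omega(y)$. We first work on the doubled box $\Omega'=\Omega\cup(-\Omega)$. For $\theta\in\Theta$ and $x'\in[-\gamma,\gamma]^{q-1}$, the function $x_1\mapsto\phi_\theta(x)$ is supported in $[-b,b]$. Therefore
$$\int_{-b}^b\phi_{y,T}(x)\,e^{-i\eta x_1}dx_1=\frac{\hat g(\eta/a_y)}{a_y}\,e^{i\eta\langle y,x'\rangle}\,e^{-i\eta T/a_y}.\tag{13}$$

Fix any translate of the grid of spacing $h=2\gamma/n$. It has $n^q$ points in $\Theta$. Let $E\subset[R,2R]$ be the set on which (6) holds. For a grid value $y$ and $\xi\in E$, let $Q_{y,\xi}\subset\mathbb R^{q-1}$ be the centered cube of side $2\pi/(\xi a_yh)$. This side lies in $[\gamma/2,2\gamma]$. Define
$$(\mathcal LF)(y,\xi)=\frac{a_y}{\hat g(\xi)\,|Q_{y,\xi}|}\int_{Q_{y,\xi}}\int_{-b}^bF(x)\,e^{-i\xi\langle\omega(y),x\rangle}\,dx_1\,dx'.$$
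When $q=1$ there is no average over $x'$. As a map from $L^2(\Omega')$ to $\bigoplus_yL^2(E,d\xi/R)$, $\mathcal L$ has norm at most $Cn^{q/2}e^{10A}$.

Apply (13) with $\eta=\xi a_y$. The cube $Q_{y,\xi}$ is a full period, so each grid point $(y',T)$ satisfies
$$(\mathcal L\phi_{y',T})(y,\xi)=\mathbf 1(y=y')\,e^{-i\xi T}.$$
These vectors have squared norm at least $1/2$. Because $Rh\in2\pi\mathbb Z$, they are restrictions to $E$ of an orthonormal system on $[R,2R]$, so they obey Bessel's inequality.

Let $W'\subset L^2(\Omega')$ have dimension at most $n^q/8$. The squared norms of the projections of these vectors onto the complex span of $\mathcal LW'$ sum to at most $n^q/8$. At least half of them are therefore at most $1/4$. For those grid points,
$$\operatorname{dist}_{L^2(\Omega')}(\phi_\theta,W')\ge\frac1{2\|\mathcal L\|}\ge\sqrt2\,\tau.$$
Averaging over translates of the grid, this holds on at least half of $\Theta$.

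Finally, take $W'=\{F:F|_\Omega\in W,\ F(-\,\cdot)|_\Omega\in W\}$, which has dimension $2\dim W$. Since $g$ is even or odd, $\phi_{y,T}(-x)=\pm\phi_{y,-T}(x)$. Hence
$$\operatorname{dist}_{L^2(\Omega')}(\phi_{y,T},W')^2=\operatorname{dist}(\phi_{y,T},W)^2+\operatorname{dist}(\phi_{y,-T},W)^2.$$
On half of $\Theta$, one of the two terms is at least $\tau^2$. By the symmetry $T\mapsto-T$, the first is at least $\tau^2$ on a quarter of $\Theta$. ∎

### C.3 Proof of Lemma 9

Fix a point $\theta_0$ of the cube. Polar coordinates about $\theta_0$ give a segment in the cube, starting at $\theta_0$ and of length $0<l\le\sqrt q\,s$, on which the closed set $\{|F|\le t\}$ has length at least $\nu l/q$. Choose $k$ points of this set greedily, with consecutive gaps at least $\nu l/(qk)$.

The absolute values at $\theta_0$ of the corresponding Lagrange basis polynomials sum to at most
$$\Big(\frac{qk}\nu\Big)^{k-1}\sum_{i=1}^k\frac1{(i-1)!\,(k-i)!}\le\Big(\frac{2eq}\nu\Big)^k.$$
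The interpolation remainder is at most $Hl^k/k!$. ∎

## Appendix D. Proof of Main The Remaining Theorems

### D.1 Proof of Theorem 6

By monotonicity, the integral converges exactly when $\sum_j2^{-j}\psi(2^j)$ does.

**1.** Put $a_j=eC_*2^{-j}$ and $k_j=\lceil\psi(2^{j+1})\rceil+j$. Choose $j_0$ with $\sum_{j\ge j_0}k_ja_j\le w$. Following Ingham's construction, let $\lambda$ be the infinite convolution that has $k_j$ uniform factors on $[-a_j,a_j]$ for each $j\ge j_0$.

This is a filter, and its smoothed ReLU is $(k_j,1/a_j)$-regular for every $j\ge j_0$. For $2^j\le N^{1/q}<2^{j+1}$, estimate (4) bounds the error on $\mathcal E$ by
$$CZ\|f\|_\infty e^{-k_j}\le CZ\|f\|_\infty e^{-j}\,e^{-\psi(N^{1/q})}.$$
The factor $Z\mathbf 1_{\mathcal E}e^{-j}$ tends to zero in probability, and $\mathbb P(\mathcal E)\to1$.

**2.** Apply Theorem 4 with $N=2^{qj}$, and call the resulting exponent $A_j$. The intervals $[C_02^j,C_02^{j+1}]$ have disjoint interiors, so (5) gives $\sum_j2^{-j}A_j<\infty$. As $\sum_j2^{-j}\psi(2^j)=\infty$, we have $\psi(2^j)>400qA_j$ infinitely often. ∎

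### D.2 Proof of Theorem 7

In each block, let $z$ be the vector of its $q$ coordinates divided by $\sqrt q$. Then $z\in[0,1/\sqrt q]^q\subset B$, and the block is a network of the form (1).

**1.** Apply (4) to $J_Vp_V$ in block $V$. All the events $\mathcal E$ hold except with probability $2me^{-cN/m}\le\delta/3$. On their intersection, the total error is at most $Ce^{-k}\sum_V|J_V|Z_V$, and $\|\mathbf v\|_2^2\le C(m/N)\sum_VJ_V^2Z_V^2$.

Two applications of Markov's inequality show that, except with further probability $2\delta/3$, these quantities are at most $C\|J\|_1e^{-k}/\delta\le\sqrt\epsilon$ and $Cm\|J\|_2^2/(\delta N)\le R_c^2$.

**2.** Some set of $q$ coordinates is assigned to at most $m/\binom dq\le(q+1)^q$ blocks. Label it $\{1,\dots,q\}$, and take $f=x_1\cdots x_q$. Averaging over the other coordinates does not increase the error. After averaging, each unit in any other block omits one of $z_1,\dots,z_q$. It is therefore annihilated by $D=\partial_1\cdots\partial_q$, whereas $Df$ is a nonzero constant.

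At most $N'=\lfloor(q+1)^qc\,w^{-q}\log^q(1/\epsilon)\rfloor$ units remain. Adding units cannot increase the best error, so assume there are exactly $N'$. Apply Theorem 4 and (5) to the inscribed ball of the cube, whose radius is $1/(2\sqrt q)$. With probability at least $1-1/N'$, the mean squared error is at least $\exp(-CwN'^{1/q})$. This exceeds $\epsilon$ when $c$ is small. Choosing $\epsilon_0$ small makes $N'$ large enough.

**3.** Take the filter with density proportional to $(w^2-t^2)^q$ on $[-w,w]$. On that interval, $\sigma$ is a polynomial of degree $2q+2$. Let $\mathcal U$ be the set of $(\omega,T)$ such that $|\langle\omega,z\rangle-T|<w$ on the whole cube. It is open and contains $(e_1,1/(2\sqrt q))$.

Differentiating in $T$ shows that the span of the units in $\mathcal U$ contains $\langle\omega,z\rangle^i$ for all $i\le2q+2$ and all $\omega$ near $e_1$. These units therefore span the polynomials of degree at most $2q+2$.

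Choose a basis among them. It remains a basis when its parameters vary in sufficiently small neighborhoods, each of which has positive probability. A block misses one of these neighborhoods with probability at most $Ce^{-cN/m}$. A union bound over the $m$ blocks completes the proof. ∎
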